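\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\operatorname{OPT}_T}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of Near-Optimal Regret\\ for Linear Bandits with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study RSM-LinUCB, the algorithm of \citet{LJ} for linear bandits whose rewards depend on the last $M$ actions. Their main theorem bounds its regret by $\widetilde O(dRS(M+1)+\sigma d\sqrt T)$ with high probability. Here $T$ is the horizon, $d$ the dimension, $RS$ a bound on the mean rewards, and $\sigma$ the noise level. We give a shorter proof for the same algorithm, under the same assumptions and with smaller constants. By the inequality $1+\tr X\le\det(I+X)$, the algorithm's own switching test bounds the squared confidence widths of an episode, except in the round that ends it. This replaces the elliptical potential lemma, the comparison of frozen and current information matrices, and the separate count of rounds with large width. One telescoped Bellman inequality then accounts for memory. We also give a short, self-contained proof of the matching lower bound.
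\end{abstract}

\section{Introduction}

In a linear bandit \citep{APS}, the mean reward of an action is its inner product with an unknown vector. Linear bandits with memory (LBM), introduced by \citet{CLC}, let the last $M$ actions transform that vector through a known matrix. The model covers effects such as user fatigue in recommendation and retention in a cache, where a decision changes the value of the decisions that follow it.

The first algorithms for LBM played blocks of fixed length. Their regret bound was of order $T^{3/4}$ \citep{CLC}, and \citet{Ann} sharpened it to a bound whose memory term is $RS\sqrt{dMT}$. \citet{LJ} then showed that memory need not multiply $\sqrt T$. Their algorithm, RSM-LinUCB, plans against a frozen optimistic reward and replans when the determinant of the information matrix doubles. Their Theorem~1 gives regret $\widetilde O(dRS(M+1)+\sigma d\sqrt T)$, and their Theorem~2 shows that only logarithmic factors can be improved.

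Their proof of the upper bound, the only one we know, passes through two objects that the algorithm does not use to choose actions. First, it converts the frozen confidence widths into widths for the current information matrix, so that the elliptical potential lemma applies. That lemma is then used twice, to count the large widths and to sum the small ones. Second, it introduces the discounted value function of the true reward, to connect the optimal action sequence with the optimistic plan. This leads to the question:
\begin{quote}
\textit{Can the regret bound be read directly from the two rules that define the algorithm, the greedy rule and the doubling test?}
\end{quote}
We show that it can. Our results are the following.
\begin{itemize}
\item \textbf{We give a short proof of the upper bound in Section~\ref{sec:upper}.} Each rule yields one lemma. Greedy play earns the optimal rate in optimistic reward, up to a fixed cost per episode (Lemma~\ref{lem:plan}). Until the determinant doubles, the frozen squared widths sum to at most one (Lemma~\ref{lem:width}). Theorem~\ref{thm:upper} follows by Cauchy--Schwarz. It implies Theorem~1 of \citet{LJ}, including its explicit constants. Table~\ref{tab} compares the two proofs.
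\item \textbf{We give a self-contained proof of the lower bound in Section~\ref{sec:lower}.} One construction gives the memory term for every $M\ge0$, and no earlier bandit lower bound is invoked.
\end{itemize}
The bound on the span of the value function and the idea of telescoping the Bellman equation are taken from \citet{LJ}, and we reprove what we use. The trace inequality is classical. The closest precedent for our use of it is an estimate of \citet{CMM} for episodes that repeat a single feature vector. Appendix~\ref{app:related} gives further attributions.

\begin{table}[htbp]
\centering\small
\caption{Comparison of the two proofs of the upper bound.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{\citet{LJ}} & \textbf{This paper}\\
\midrule
Confidence ellipsoid & standard & standard\\
Value functions & true and optimistic, then compared & optimistic only\\
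Telescoping & two centered computations & one inequality\\
Frozen versus current widths & eigenvalue comparison & not needed\\
Sum of widths & elliptical potential lemma & $1+\tr X\le\det(I+X)$\\
Rounds with large width & counted separately & covered by the episode count\\
\midrule
Regret bound & $(4\Gamma+6)BM+4\Gamma B+4\beta\sqrt{T\Gamma}$ & $(3\Gamma+6)BM+3\Gamma B+\frac52\beta\sqrt{T\Gamma}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\emph{Notes.} Here $B=RS$, and $\Gamma=\Gamma_T$ and $\beta=\beta_T$ are given by \eqref{eq:beta}.}
\end{table}

\section{Problem Setup}

We use the model of \citet{LJ}. The action set $\mathcal A$ is a subset of the Euclidean unit ball of $\mathbb R^d$. For a known integer $M\ge0$, the state at round $t$ is $s_t=(a_{t-M},\ldots,a_{t-1})\in\mathcal S=\mathcal A^M$, and $s_1$ is given. Playing $a$ in state $s$ leads to the state $f(s,a)$ obtained by appending $a$ and deleting the oldest entry.

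A known map $A:\mathcal S\to\mathbb R^{d\times d}$ satisfies $\|A(s)\|_{\mathrm{op}}\le R$, and an unknown vector $\theta^\star$ satisfies $\|\theta^\star\|_2\le S$. Put
\[
\phi(s,a)=A(s)^\top a,\qquad r(s,a)=\phi(s,a)^\top\theta^\star,\qquad B=RS,
\]
so that $\|\phi\|_2\le R$ and $|r|\le B$. After playing $a_t$, the learner sees $y_t=r(s_t,a_t)+\varepsilon_t$. Conditionally on the past and on $a_t$, the noise satisfies $\E\, e^{\eta\varepsilon_t}\le e^{\eta^2\sigma^2/2}$ for all real $\eta$.

Let $\OPT$ be the supremum of the total mean reward over all sequences of $T$ actions started from $s_1$. The regret is
\[
\Reg=\OPT-\sum_{t=1}^T r(s_t,a_t).
\]
We write $x_t=\phi(s_t,a_t)$ and $\|x\|_V^2=x^\top Vx$.

\section{The Bellman-Centric Algorithm}

We recall RSM-LinUCB (Algorithm~\ref{alg}) without modification.

\begin{algorithm}[htbp]
\caption{RSM-LinUCB \citep{LJ}}\label{alg}
\begin{algorithmic}[1]
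\STATE \textbf{Input:} $\delta\in(0,1)$, $\lambda>0$, $\gamma\in(0,1)$.
\FOR{episodes $k=1,2,\ldots$, until $T$ rounds have been played}
\STATE Let $\tau_k$ be the next round. Freeze $\overline V_k=V_{\tau_k-1}$ and $\overline\theta_k=\widehat\theta_{\tau_k-1}$, and form $u_k$ by \eqref{eq:u}.
\STATE Play $u_k$-greedy actions. End the episode after the first round $t$ with $\det V_t\ge2\det\overline V_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Optimistic rewards.} The information matrix and the ridge estimate are $V_t=\lambda I+\sum_{i\le t}x_ix_i^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{i\le t}y_ix_i$. Define the nondecreasing sequences
\begin{equation}\label{eq:beta}
\Gamma_t=d\log\Big(1+\frac{tR^2}{\lambda d}\Big),\qquad
\beta_t=\sqrt\lambda\,S+\sigma\sqrt{\Gamma_t+2\log(1/\delta)}.
\end{equation}
With $\Pi_{[-B,B]}$ denoting clipping to $[-B,B]$, episode $k$ uses the reward
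\begin{equation}\label{eq:u}
u_k(s,a)=\Pi_{[-B,B]}\Big(\phi(s,a)^\top\overline\theta_k+\beta_{\tau_k}\|\phi(s,a)\|_{\overline V_k^{-1}}\Big).
\end{equation}

\paragraph{Action selection.} For a bounded function $u$ on $\mathcal S\times\mathcal A$, let
\[
J_u(s)=\sup_{b_0,b_1,\ldots\in\mathcal A}\ \sum_{j\ge0}\gamma^ju(z_j,b_j),\qquad z_0=s,\quad z_{j+1}=f(z_j,b_j).
\]
An action is \emph{$u$-greedy} at $s$ if it maximizes $u(s,a)+\gamma J_u(f(s,a))$ over $a\in\mathcal A$. As in \citet{LJ}, the algorithm presupposes that a maximizer exists.

\paragraph{Policy updates.} We call round $t$ of episode $k$ a \emph{trigger} if $\det V_t\ge2\det\overline V_k$. A trigger is the last round of its episode, and every episode except possibly the final one has a trigger.

\section{Theoretical Guarantee}

\subsection{Upper Bound of RSM-LinUCB}\label{sec:upper}

We begin with the greedy rule. The proofs for this section are in Appendix~\ref{app:proofs}.

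\begin{lemma}[Reward of greedy play]\label{lem:plan}
Let $T\ge2$ and $\gamma=1-1/T$, and let $u:\mathcal S\times\mathcal A\to[-B,B]$ satisfy $u\ge r$. From any state, $L$ consecutive $u$-greedy actions collect a total $u$-reward of at least
\[
\frac LT\big(\OPT-4BM\big)-2BM.
\]
\end{lemma}

Thus an episode earns its proportional share of the optimum in optimistic reward, at a cost that does not grow with its length. What remains is the gap between $u_k$ and $r$, which is governed by the frozen widths $\|x_t\|_{\overline V_k^{-1}}$. The doubling test bounds these directly.

\begin{lemma}[Widths before a doubling]\label{lem:width}
Let $V$ be positive definite and $W=V+\sum_{i=1}^n v_iv_i^\top$. If $\det W\le2\det V$, then
\[
\sum_{i=1}^n\|v_i\|_{V^{-1}}^2\le\log_2\frac{\det W}{\det V}.
\]
\end{lemma}

Lemma~\ref{lem:width} covers every round of an episode except the trigger, for which we pay the trivial bound $2B$. An episode of length $L$ therefore costs at most $2B(M+1)+2\beta_T\sqrt L$, in addition to its share of a one-time cost $4BM$. Summing over episodes gives the theorem.

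\begin{theorem}[Upper bound of Algorithm~\ref{alg}]\label{thm:upper}
Let $T\ge2$, $\gamma=1-1/T$ and $\lambda>0$. Write $\Gamma=\Gamma_T$, $\beta=\beta_T$ and $G=\Gamma/\log2$. With probability at least $1-\delta$,
\begin{align*}
\Reg&\le2(G+3)RSM+2GRS+2\beta\sqrt{TG}\\
&\le(3\Gamma+6)RSM+3\Gamma RS+\tfrac52\,\beta\sqrt{T\Gamma}.
\end{align*}
If $\lambda\le d\sigma^2/S^2$, this is $\widetilde O\big(dRS(M+1)+\sigma d\sqrt T\big)$.
\end{theorem}

Theorem~1 of \citet{LJ} is the second bound with each of the coefficients $3$, $3$ and $\frac52$ replaced by $4$. The factor $M+1$ has a direct meaning in our proof: each of the at most $G$ doublings costs one trigger round and $M$ rounds of inherited memory.

\begin{remark}[Why triggers are set aside]
The width of a trigger can be as large as $R/\sqrt\lambda$. Including it in the Cauchy--Schwarz step would put a polynomial factor of $R$ in front of $\sqrt T$. So would taking $\lambda\ge R^2$ to keep all widths below one.
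\end{remark}

\subsection{Lower Bound}\label{sec:lower}

The next statement is Theorem~2 of \citet{LJ} with an explicit constant. Its proof is independent of Section~\ref{sec:upper}.

\begin{theorem}[Lower bound of LBM]\label{thm:lower}
Let $d\ge2$ and $T\ge d\max\{M,1,\sigma^2d/(48R^2S^2)\}$, and let the noise be independent $\mathcal N(0,\sigma^2)$. There are an action set, an initial state and a memory map for which every policy satisfies
\[
\sup_{\|\theta^\star\|_2\le S}\E[\Reg]\ge\frac1{17}\Big(dRS(M+1)+\sigma d\sqrt T\Big).
\]
\end{theorem}

For the first term we use the hard instance of \citet{LJ}, restricted to zero and the coordinate vectors. Testing one of $d$ coordinates then takes $M+1$ rounds, even when $M=0$, so that case needs no separate argument. For the second term we use a standard random-sign prior on the unit ball.

\section{Conclusion}

The regret bound of RSM-LinUCB follows from the usual confidence ellipsoid and two short deterministic lemmas, one for each rule of the algorithm. Lemma~\ref{lem:width} does not involve memory, so it is available for any method that freezes its widths until a determinant doubles. We have not treated the generalized linear extension of \citet{LJ}, whose confidence sets need a separate analysis.

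\appendix

\section{Related Works}\label{app:related}

\textbf{Linear bandits with memory.} The algorithm and both theorems, apart from the constants, are due to \citet{LJ}. Our Lemma~\ref{lem:plan} condenses their Lemmas~1 and~2 by evaluating the comparator under the optimistic reward. Relating discounted and undiscounted reward through the span of a value function is a familiar device in average-reward reinforcement learning \citep[e.g.,][]{Wei}. \citet{HAV} also combine a span bound with determinant doubling. In their model the history restricts the actions instead of changing the rewards. They plan over the remaining horizon and take $\lambda$ at least the squared feature bound, so their result does not contain Theorem~\ref{thm:upper}.

\medskip\noindent
\textbf{Rare switching.} The doubling rule and its usual analysis, by norm comparison and the elliptical potential lemma, come from \citet{APS}. We still use the log-determinant as a potential, but only once per episode and for the widths that the algorithm computes. The inequality $1+\tr X\le\det(I+X)$ appears in versions of the potential lemma with matrix increments \citep[Lemma~24]{LYJ}, \citep[Lemma~6.4]{GM}. \citet{Cal} use a sum of frozen variances as the stopping rule itself. \citet[Section~4.2]{CMM} bound the frozen squared widths of a doubling episode by~$3$, when the feature is constant in the episode and every width is at most one. Neither condition holds here. The trace inequality removes the first, and setting the trigger aside removes the second.

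\medskip\noindent
\textbf{Lower bounds.} The rate $\sigma d\sqrt T$ on the unit ball is known \citep[Theorem~24.2]{LS}. Our derivation is a form of Assouad's method; see also \citet{Sha} for arguments of this kind.

\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Write $J=J_u$, $c=\inf J$ and $h=2BM$. Two trajectories that use the same actions are in the same state after $M$ steps, so their discounted returns differ by at most $h$. Hence $c\le J\le c+h$.

Splitting off the first action in the definition of $J$ gives $u(s,a)\le J(s)-\gamma J(f(s,a))$, with equality when $a$ is greedy. Sum this along any path $z_{j+1}=f(z_j,b_j)$, using $\gamma=1-1/T$:
\begin{equation}\label{eq:tel}
\sum_{j=0}^{L-1}u(z_j,b_j)\le J(z_0)-J(z_L)+\frac1T\sum_{j=1}^{L}J(z_j).
\end{equation}
For $L=T$ the right side is at most $h+(c+h)$. Since $r\le u$, this gives $c\ge\OPT-2h$. For a greedy path, \eqref{eq:tel} is an equality, and its right side is at least $-h+Lc/T\ge-h+\frac LT(\OPT-2h)$.
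\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $\mu_1,\ldots,\mu_d\ge0$ be the eigenvalues of $X=V^{-1/2}(W-V)V^{-1/2}$, and let $\rho=\det W/\det V=\det(I+X)$. Then
\[
\sum_i\|v_i\|_{V^{-1}}^2=\tr X=\sum_j\mu_j\le\prod_j(1+\mu_j)-1=\rho-1\le\log_2\rho.
\]
The last step holds because $\rho\in[1,2]$ and $\log_2$ is concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the standard confidence event of Lemma~\ref{lem:conf}, which has probability at least $1-\delta$. On it, Cauchy--Schwarz gives $|\phi^\top\overline\theta_k-r|\le\beta_{\tau_k}\|\phi\|_{\overline V_k^{-1}}$ at every state and action. Since $|r|\le B$, the clipped reward satisfies
\begin{equation}\label{eq:opt}
0\le u_k-r\le\min\big\{2B,\ 2\beta\|\phi\|_{\overline V_k^{-1}}\big\}.
\end{equation}

Let $E_1,\ldots,E_K$ be the episodes. Set $\overline V_{K+1}=V_T$ and $g_k=\log_2(\det\overline V_{k+1}/\det\overline V_k)$. Since $\det V_t$ is nondecreasing, $g_k\ge0$, and Lemma~\ref{lem:conf} gives $\sum_kg_k=\log_2(\det V_T/\lambda^d)\le G$. An episode with a trigger has $g_k\ge1$. So there are at most $G$ triggers, and $K\le G+1$.

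The rounds of $E_k$ other than its trigger form an initial segment of $E_k$, at the end of which the determinant has not doubled. By Lemma~\ref{lem:width}, their squared widths $\|x_t\|^2_{\overline V_k^{-1}}$ sum to at most $g_k$. By Cauchy--Schwarz, the widths of all non-trigger rounds therefore sum to at most $\sqrt{TG}$.

Now sum Lemma~\ref{lem:plan} over the episodes, whose lengths add up to $T$. Then apply \eqref{eq:opt}, using $2B$ on triggers and the width on all other rounds:
\begin{align*}
\Reg&\le4BM+2KBM+\sum_{k=1}^K\sum_{t\in E_k}(u_k-r)(s_t,a_t)\\
&\le2(G+3)BM+2GB+2\beta\sqrt{TG}.
\end{align*}
The second bound of the theorem follows from $G\le\frac32\Gamma$ and $\sqrt6\le\frac52$. Finally, $\lambda\le d\sigma^2/S^2$ gives $\sqrt\lambda S\le\sigma\sqrt d$, so that $\beta=\widetilde O(\sigma\sqrt d)$, while $\Gamma=\widetilde O(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
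We give one problem that forces regret $dB(M+1)/8$ and one that forces $\sigma d\sqrt T/9$. The harder of the two proves the theorem, because $\max\{x/8,y/9\}\ge(x+y)/17$.

\emph{Memory term.} Take $\mathcal A=\{0,e_1,\ldots,e_d\}$, $s_1=(0,\ldots,0)$ and $A(s_t)=R\prod_{j=1}^M\operatorname{diag}(a_{t-j})$, where the empty product is $I$. Under $\theta^\star=Se_i$, the mean reward is $B$ if $a_{t-M}=\cdots=a_t=e_i$ and zero otherwise. Hence $\OPT=B(T-M)$.

Run the policy with $\theta^\star=0$. Let $t_i$ be the first round that completes $M+1$ consecutive plays of $e_i$, with $t_i=T+1$ if there is none. With the same noise and internal randomness, the run under $Se_i$ is identical before round $t_i$ and earns no mean reward there. Its regret is thus at least $B(t_i-M-1)$.

Blocks of plays of different coordinates are disjoint, so the $q$th smallest of the $t_i$ is at least $\min\{q(M+1),T+1\}$. Put $M'=\max\{M,1\}$ and recall that $T\ge dM'$. The regret averaged over $i$ is at least
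\[
\frac Bd\sum_{q=1}^d\min\{(q-1)(M+1),\,T-M\}\ge\frac Bd\sum_{q=1}^d(q-1)M'=\frac{B(d-1)M'}2\ge\frac{dB(M+1)}8.
\]
This holds for every realization, and hence in expectation.

\emph{Noise term.} We may assume $\sigma>0$. Let $\mathcal A$ be the unit ball, $A\equiv RI$ and $\theta^\star=\Delta\omega/R$, where $\Delta=\sigma\sqrt{d/(48T)}$ and $\omega$ is uniform on $\{\pm1\}^d$. The assumption on $T$ gives $\|\theta^\star\|_2\le S$, and $\OPT=T\Delta\sqrt d$.

Let $\mathcal H$ be the full history of actions and rewards, and let $m=\E[\omega\mid\mathcal H]$. For $w\in\mathbb R^d$, let $P_w$ be the law of $\mathcal H$ under the parameter $\Delta w/R$. Writing $\mathrm I$ for mutual information, we have for each coordinate $j$
\[
\tfrac12\E\,m_j^2\le \mathrm I(\omega_j;\mathcal H)\le \mathrm I(\omega_j;\mathcal H\mid\omega_{-j})
\le\E\,\mathrm{KL}\big(P_\omega\,\|\,P_{\omega-\omega_je_j}\big)=\frac{\Delta^2}{2\sigma^2}\,\E\sum_{t=1}^Ta_{t,j}^2.
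\]
The first step is Pinsker's inequality for the posterior of $\omega_j$ against its prior. The second uses the independence of the signs. The third is the bound $\mathrm I(X;Y)\le\E\,\mathrm{KL}(P_{Y|X}\|Q)$, valid for any law $Q$ that does not depend on $X$. The last is the chain rule for Gaussian observations.

Summing over $j$ gives $\E\|m\|_2^2\le\Delta^2T/\sigma^2$. Since $a_t$ is determined by $\mathcal H$, round $t$ has expected reward $\Delta\,\E\langle a_t,m\rangle\le\Delta^2\sqrt T/\sigma$. The regret averaged over $\omega$ is therefore at least
\[
T\Delta\sqrt d-\frac{\Delta^2T^{3/2}}{\sigma}=\Big(\frac1{\sqrt{48}}-\frac1{48}\Big)\sigma d\sqrt T\ge\frac{\sigma d\sqrt T}9.\qedhere
\]
\end{proof}

\section{Technical Lemma}

The following is the standard confidence ellipsoid for ridge regression \citep[Lemma~10 and Theorem~2]{APS}. It does not involve memory or switching, and \citet{LJ} use it without proof. We reproduce the known argument for completeness.

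\begin{lemma}[Confidence ellipsoid]\label{lem:conf}
For every $t$, $\log(\det V_t/\lambda^d)\le\Gamma_t$. With probability at least $1-\delta$, $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t$ for all $0\le t\le T$.
\end{lemma}

\begin{proof}
The first claim is the AM--GM inequality for the eigenvalues of $V_t$, whose sum is at most $\lambda d+tR^2$.

Let $\xi_t=\sum_{i\le t}\varepsilon_ix_i$. Since $\widehat\theta_t-\theta^\star=V_t^{-1}(\xi_t-\lambda\theta^\star)$ and $V_t\succeq\lambda I$, we have $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\|\xi_t\|_{V_t^{-1}}+\sqrt\lambda S$. If $\sigma=0$, then $\xi_t=0$ and we are done. Otherwise, for each $\eta\in\mathbb R^d$, the process $\exp\big(\eta^\top\xi_t/\sigma-\frac12\sum_{i\le t}(\eta^\top x_i)^2\big)$ is a nonnegative supermartingale started at $1$. So is its average over $\eta\sim\mathcal N(0,\lambda^{-1}I)$, which equals
\[
\Big(\frac{\lambda^d}{\det V_t}\Big)^{1/2}\exp\Big(\frac{\|\xi_t\|^2_{V_t^{-1}}}{2\sigma^2}\Big).
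\]
By Ville's inequality, such a process stays below $1/\delta$ at all times with probability at least $1-\delta$. On that event, $\|\xi_t\|^2_{V_t^{-1}}\le\sigma^2(\Gamma_t+2\log(1/\delta))$ for all $t$.
\end{proof}

\end{document}
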